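# NABLA Converges with High Probability under Finite Variance Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

NABLA is a Shampoo-type optimizer with block-diagonal left and right preconditioners and a closed-loop stepsize. Li and Yuan bound its expected average gradient norm by $\mathcal O(T^{-1/2}\ln T+\sigma^{1/2}T^{-1/4}\ln^{1/2}T)$, assuming bounded stochastic gradients and preconditioner exponents with $p+q=1/2$. We analyze the same algorithm without the boundedness assumption, for all $1/2\le p+q\le1$. Finite variance alone gives a high-probability bound that is polylogarithmic in the inverse failure probability, although the method neither clips gradients nor normalizes its steps. The only exception is an explicit term caused by the first sample. This term disappears if the iteration counter starts at two. Integrating the tail gives the expected rate $\mathcal O(T^{-1/2}+\sigma^{1/2}T^{-1/4}\ln^{1/2}(e+\sigma^2T))$, which has no logarithm at zero noise. The leading term of the tail bound is tight up to logarithms. Polylogarithmic confidence is impossible if $p+q<1/2$, or if the stepsize is replaced by the uncorrected AdaGrad-Norm rule.

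## 1 Introduction

We study the smooth, possibly nonconvex problem
$$\min_{\mathbf X\in\mathbb R^{m\times n}}f(\mathbf X):=\mathbb E_{\xi}[f(\mathbf X;\xi)],$$
given independent stochastic gradients of variance at most $\sigma^2$. A run of length $T$ is measured by
$$\mathcal R_T:=\frac1T\sum_{t=1}^T\|\nabla f(\mathbf X_t)\|_{\mathsf F}.$$

Li and Yuan (2026) introduced NABLA, which preconditions a momentum matrix from both sides and needs neither the horizon nor the noise level. Their main theorem states that
$$\mathbb E\,\mathcal R_T=\mathcal O\big(T^{-1/2}\ln(e+T)+\sigma^{1/2}T^{-1/4}\ln^{1/2}(e+T)\big).\tag{1}$$
It assumes that all stochastic gradients are uniformly bounded, which excludes both quadratic objectives and Gaussian noise. As a bound on the mean, it also says little about a single run: Markov's inequality costs a factor $1/\delta$ at failure probability $\delta$.

The obstacle to a better bound is the rare large gradient that finite variance permits. Such a sample can throw the iterate far away, or it can inflate the normalizer and stall the method. For standard configurations of AdaGrad and Adam, a polynomial dependence on $1/\delta$ is unavoidable (Chezhegov et al., 2025). We show that NABLA withstands both effects.

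| Method and reference | Preconditioner | Bounded gradients? | Tuned to $\sigma,T$? | Zero-noise rate | Guarantee |
|---|---|---|---|---|---|
| OptEMA-V (Yuan, 2026a) | diagonal | no | no | $\widetilde{\mathcal O}(T^{-1/2})$ | mean |
| OptMuon-A (Yuan, 2026b) | polar factor | no | no | $T^{-1/2}\ln^4T$ | mean |
| Shampoo (Li, Dong and Lin, 2026) | two-sided, $p+q<1$ | no | yes | $T^{-1/2}$ at $p+q=\frac12$ | mean |
| NABLA (Li and Yuan, 2026) | two-sided, $p+q=\frac12$ | yes | no | $T^{-1/2}\ln T$ | mean |
| **NABLA, this paper** | two-sided, $\frac12\le p+q\le1$ | **no** | **no** | $T^{-1/2}$ | **mean and $\mathrm{polylog}(1/\delta)$ tail** |

*Table 1: Guarantees for structured adaptive methods. The tail bound contains the first-sample term of Theorem 1.*

We make three contributions.

- We prove a high-probability bound for NABLA under finite variance, for all block sizes and all values of its scalar parameters. The algorithm does not use $\delta$.
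- We deduce (1) without bounded gradients, remove its first logarithm, and replace $\ln(e+T)$ in the second term by $\ln(e+\sigma^2T)$. The admissible exponents now include $p=q=1/2$.
- We show that the threshold $p+q=1/2$, the stepsize correction, and a dependence on the first sample are all necessary. We also show that the leading term is tight up to logarithms, jointly in $T$, $\sigma$ and $\delta$.

Section 2 discusses earlier work, and Sections 3 and 4 give the setting and the algorithm. Section 5 contains the upper bounds, Section 6 the lower bounds, and Section 7 the conclusion. All proofs are in the appendix.

## 2 Related Work

For scalar and coordinate-wise methods, the usual way to handle a normalizer that depends on the current sample is to compare it with a predictable surrogate (Ward et al., 2020; Faw et al., 2022). Défossez et al. (2022) combine this with an unrolling of the momentum. We use both ideas. NABLA's corrected coefficient comes from OptEMA (Yuan, 2026a), whose revised analysis gives noise-adaptive rates in expectation without bounded gradients. For unclipped Adam under finite variance, Jin, Liang and Zou (2026) obtain a $\delta^{-1/2}$ dependence on the confidence level.

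Logarithmic confidence is known for methods that clip (Cutkosky and Mehta, 2021; Nguyen et al., 2023; Chezhegov et al., 2025) or that normalize mini-batch gradients (Hübler et al., 2025). These results also allow infinite variance. Our induction on the size of the true gradient follows that literature. The view of adaptive scaling as implicit clipping appears in Zhang et al. (2020).

Among one-sided methods, OptMuon (Yuan, 2026b) is noise-adaptive in expectation. Two-sided preconditioning of the kind considered here originates with Shampoo (Gupta et al., 2018). Li, Dong and Lin (2026) prove nonconvex nuclear-norm bounds in expectation, with parameters tuned to the horizon and the problem constants. Their range of exponents stops short of $p=q=1/2$, a choice that performs well in practice (Eschenhagen et al., 2026). Sarkar et al. (2026) study Shampoo under sub-Gaussian noise. We know of no published bound with polylogarithmic confidence for an unclipped two-sided method under finite variance.

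## 3 Preliminaries

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. For a positive definite operator $\mathcal S$ on matrices, $\|\mathbf Y\|_{\mathcal S}^2:=\langle\mathbf Y,\mathcal S\mathbf Y\rangle$. The map $\mathcal P_k$ keeps the consecutive $k\times k$ diagonal blocks of a square matrix and zeroes the rest. The samples $\xi_1,\dots,\xi_t$ generate the sigma-algebra $\mathcal F_t$, and $\mathbb E_t$ and $\mathbb P_t$ condition on $\mathcal F_{t-1}$.

**Assumption 1 (Lower-Bounded Objective).** $f\ge f_*$ and $f(\mathbf X_1)-f_*\le\Delta$.

**Assumption 2 (Unbiasedness and Finite Variance).** For all $\mathbf X$, $\mathbb E\nabla f(\mathbf X;\xi)=\nabla f(\mathbf X)$ and $\mathbb E\|\nabla f(\mathbf X;\xi)-\nabla f(\mathbf X)\|^2\le\sigma^2$.

**Assumption 3 (Smoothness).** $\nabla f$ is $L$-Lipschitz.

These are the first three assumptions of Li and Yuan. We drop their fourth, the uniform bound on $\nabla f(\mathbf X;\xi)$. Assumptions 1 and 3 give the standard inequality $\|\nabla f\|^2\le2L(f-f_*)$.

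Fix any $\bar\sigma\ge\max\{1,\sigma\}$. The letters $C,c$ denote positive constants that depend only on $L,\Delta,\bar\sigma,m,n$ and the parameters of the algorithm. They may change from line to line. A sequence of such constants is *subexponential* if it is $\mathcal O(r^d)$ for every $r>1$. We write $\kappa_d$ for a generic subexponential sequence. Sums and products of these sequences are again subexponential, and $\sum_da^d\kappa_d\le C$ for each fixed $a\in[0,1)$.

## 4 The NABLA Algorithm

**Algorithm 1 (Li and Yuan, 2026).** Choose $\theta,\varepsilon>0$, $\alpha\in(0,1]$, block sizes $k_1,k_2$ and exponents $p,q\ge0$. Start from $\mathbf M_0=\mathbf 0$, $\mathbf L_0=\mathbf 0$, $\mathbf R_0=\mathbf 0$ and $\gamma_0=1$. For $t=1,2,\dots$, compute
$$\begin{aligned}
&\mathbf G_t=\nabla f(\mathbf X_t;\xi_t),\qquad \beta_t=\gamma_{t-1},\qquad \mathbf M_t=(1-\alpha)\mathbf M_{t-1}+\alpha\mathbf G_t,\\
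&\mathbf L_t=(1-\beta_t)\mathbf L_{t-1}+\beta_t\mathcal P_{k_1}(\mathbf G_t\mathbf G_t^\top),\qquad \tilde{\mathbf L}_t=\mathbf L_t+\varepsilon\mathbf I,\\
&\mathbf R_t=(1-\beta_t)\mathbf R_{t-1}+\beta_t\mathcal P_{k_2}(\mathbf G_t^\top\mathbf G_t),\qquad \tilde{\mathbf R}_t=\mathbf R_t+\varepsilon\mathbf I,\\
&\mathbb M_t=\sum_{j\le t}\|\mathbf M_j\|^2,\qquad\gamma_t=\sqrt{\frac{1+\mathbb M_t/t}{1+\mathbb M_t}},\qquad
\mathbf X_{t+1}=\mathbf X_t-\theta\gamma_t\tilde{\mathbf L}_t^{-p}\mathbf M_t\tilde{\mathbf R}_t^{-q}.
\end{aligned}$$

This is the method printed in their Algorithm 1, to which (1) refers, with the constraint $p+q=1/2$ relaxed. Their appendix works with the simpler stepsize $(1+\mathbb M_{t-1})^{-1/2}$. Theorem 2 shows that the difference matters for tail bounds.

### 4.1 Two Regimes of the Closed-Loop Stepsize

The stepsize satisfies
$$1-\gamma_t^2=\Big(1-\frac1t\Big)\Big(1-\frac1{1+\mathbb M_t}\Big).\tag{2}$$
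Thus no sample, however large, can push $\gamma_t$ below $t^{-1/2}$. Call an index $i$ *clock-driven* if $i\ge2$ and $1+\mathbb M_{i-1}\ge i-1$, and *energy-driven* otherwise. The type of $i$ is determined by $\mathcal F_{i-1}$.

### 4.2 Bilateral Preconditioning as Implicit Clipping

Define
$$\mathcal Q[\mathbf A,\mathbf B]\mathbf Y:=\mathbf A^{-p}\mathbf Y\mathbf B^{-q},\qquad \mathcal S_t:=\gamma_t\mathcal Q[\tilde{\mathbf L}_t,\tilde{\mathbf R}_t].$$
With $a:=1-\alpha$ and $0^0:=1$, the update is
$$\mathbf X_{t+1}-\mathbf X_t=-\theta\alpha\sum_{i\le t}a^{t-i}\mathcal S_t\mathbf G_i.\tag{3}$$
A large $\mathbf G_i$ enters both factors, which then shrink $\mathcal S_t\mathbf G_i$ for as long as the momentum remembers it. The first sample is the exception. Since $\beta_2=1$, the factors forget $\mathbf G_1$ after one step, while the momentum keeps it.

## 5 Convergence Guarantees

**Notation.** In this section Assumptions 1–3 hold and $s:=p+q\in[1/2,1]$. Put
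$$\nabla_t:=\nabla f(\mathbf X_t),\qquad \mathbf E_t:=\mathbf G_t-\nabla_t,\qquad \mathbb G_t:=\sum_{j\le t}\|\mathbf G_j\|^2,\qquad v_t:=\operatorname{tr}\mathbf L_t=\operatorname{tr}\mathbf R_t.$$
For $T\ge1$ and $\delta\in(0,1)$, put
$$\ell:=\ln\frac e\delta,\qquad\Lambda:=\ln(e+\sigma^2T),\qquad\sigma_\delta:=\min\Big\{1,\frac\sigma{\sqrt\delta}\Big\},\qquad\Xi:=\sqrt{1-\alpha}\,\|\mathbf E_1\|,$$
and $F:=\Lambda+\ell^2+\Xi^2$. Let $i_0$ be the least $i\ge2$ with $a^{i-2}\Xi\le1$. Both $F$ and $i_0$ are $\mathcal F_1$-measurable, and $i_0\le C(1+\Xi)$.

We begin with bounds that hold on every trajectory. Part (d) takes over the role of the bounded-gradient assumption.

**Lemma 1** (Proof in Appendix B.1, Preliminary Bounds).

(a) $\mathbb M_t\le\mathbb G_t\le4\alpha^{-2}\mathbb M_t$. The sequence $\gamma_t$ is nonincreasing, and $\max\{t^{-1},(1+\mathbb G_t)^{-1}\}\le\gamma_t^2\le1$.

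(b) If $i$ is clock-driven, then $\beta_i^2\le4/i\le4\gamma_i^2$. If $i$ is energy-driven, then $\beta_i^2\le C/(1+\mathbb G_{i-1})$.

(c) The eigenvalues of $\mathcal S_t$ lie between $c\gamma_t/(1+v_t)$ and $\gamma_t\varepsilon^{-s}$.

(d) $\|\mathcal S_t\mathbf G_i\|\le\kappa_{t-i}$ for $2\le i\le t$ and for $i=t=1$.

(e) $\|\mathbf X_{t+1}-\mathbf X_t\|\le C$ for $t\ge i_0$.

Next we split the change in the objective according to the sample that caused it.

**Lemma 2** (Proof in Appendix B.2, Pathwise Descent). There is a constant $C_0$ such that, for all $N\ge1$,
$$f(\mathbf X_{N+1})-f(\mathbf X_1)\le\theta\alpha\sum_{1\le i\le t\le N}a^{t-i}U_{i,t},\qquad U_{i,t}:=C_0\|\mathcal S_t\mathbf G_i\|^2-\langle\nabla_i,\mathcal S_t\mathbf G_i\rangle.$$

The central step bounds an exponential moment of each summand, even though the noise may have only two moments. The errors are charged to
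$$B_{i,t}:=\min\Big\{1,\frac{\mathbb G_t-\mathbb G_{i-1}}{1+\mathbb G_{i-1}}\Big\}+(\gamma_{i-1}-\gamma_t)+\frac{\sigma^2}i+\frac1{i^2}.$$

**Lemma 3** (Proof in Appendix B.3, One-Step Exponential Inequality). There are subexponential sequences $K_d,K'_d\ge1$ with the following property. Let $2\le i\le t$, let $\Gamma\ge1$ be $\mathcal F_1$-measurable, and set
$$J_{i,t}:=U_{i,t}+\tfrac14\min\{1,\|\nabla_i\|_{\mathcal S_t}^2\}-K_{t-i}B_{i,t}.$$
On the event $\{i\ge i_0,\ \|\nabla_i\|\le\Gamma\}$, we have $\mathbb E_i\exp\big(J_{i,t}/(K'_{t-i}\Gamma)\big)\le1$.

At each fixed lag $t-i$, the charges sum to a logarithm. This controls the true gradients along the whole run. Define
$$u_t:=v_t+\gamma_t\|\nabla_t\|^2,\qquad H_N:=\sum_{t\le N}\frac{\gamma_t\|\nabla_t\|^2}{1+u_t},\qquad A_N:=\sum_{t\le N}\gamma_t\|\nabla_t\|^2,\qquad\tau:=1+\sigma_\delta\sqrt T.$$

**Lemma 4** (Proof in Appendix B.4, Logarithmic Bounds). With probability at least $1-2\delta/3$, the following hold together:

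(a) $\max_{t\le T}\|\nabla_t\|^2\le CF$ and $H_T\le CF$;

(b) $\ln(1+\mathbb G_T)\le C(\Lambda+\sqrt F)$ and $1/\gamma_T\le C(A_T+\tau)$.

It remains to remove the weights from $H_T$. The quantity $v_t$ can be polynomially large in $1/\delta$. However, it decays geometrically, so a spike delays the method only in proportion to its logarithm.

**Lemma 5** (Proof in Appendix B.5, Removing the Weights). With probability at least $1-\delta$, the conclusions of Lemma 4 hold and
$$\mathcal R_T\le C\sqrt{F(\tau+F^2)/T}.$$

The last two lemmas give the main result.

**Theorem 1** (High-Probability and Noise-Adaptive Convergence, Proof in Appendix B.6). Suppose that Assumptions 1–3 hold and $1/2\le p+q\le1$. For every $T\ge1$ and $\delta\in(0,1)$, Algorithm 1 satisfies, with probability at least $1-\delta$,
$$\mathcal R_T\le C\left[\frac{\ln^3(e/\delta)}{T^{1/2}}+\frac{\sigma_\delta^{1/2}\big(\ln(e/\delta)+\ln^{1/2}(e+\sigma^2T)\big)+\Xi^2}{T^{1/4}}\right].\tag{4}$$
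Moreover,
$$\mathbb E\,\mathcal R_T\le C\Big[T^{-1/2}+\sigma^{1/2}T^{-1/4}\ln^{1/2}(e+\sigma^2T)\Big].\tag{5}$$
If $\mathbf G_1$ is replaced by $\mathbf 0$, which amounts to starting the counter at $t=2$, then (4) holds without $\Xi^2$.

Since $\sigma_\delta\le1$, the explicit dependence on $1/\delta$ in (4) is at most polylogarithmic. The term $\Xi^2$ is zero when $\alpha=1$. It is bounded whenever the noise is bounded at the single point $\mathbf X_1$.

Under the assumptions of Li and Yuan, $\|\mathbf G_t\|\le\hat G$, so one may take $\sigma\le\bar\sigma=\max\{1,\hat G\}$. Then (5) implies (1). At $\sigma=0$ it gives $\mathcal O(T^{-1/2})$ with no logarithm. As in their theorem, (5) also bounds the expected gradient norm at a uniformly chosen iterate.

## 6 Lower Bounds

### 6.1 Necessity of the Hypotheses

All examples have $m=n=1$, $L=1$ and an initial gap bounded independently of $T$. Like those of Chezhegov et al. (2025), they rely on one rare large sample.

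**Theorem 2** (Proof in Appendix C.1). In each case below there is an exponent $r>0$ such that, for every $T$, some problem with $\sigma=1$ has $\mathbb P(\mathcal R_T=1)\ge cT^{-r}$.

(a) The exponents satisfy $p+q<1/2$, and the first gradient is exact.

(b) The stepsize is replaced by $(1+\mathbb M_t)^{-1/2}$ or $(1+\mathbb M_{t-1})^{-1/2}$, and the first gradient is exact.

(c) Algorithm 1 is run with $\alpha<1$, and the first gradient may be noisy.

In these cases no bound of the form $T^{-c}\,\mathrm{polylog}(T/\delta)$ can hold. Hence, for $p+q\in[0,1]$ and an exact first gradient, NABLA has polylogarithmic confidence if and only if $p+q\ge1/2$.

### 6.2 Tightness in the Noise Level

The factor $\sigma_\delta$ in (4) cannot be replaced by $\sigma$.

**Theorem 3** (Proof in Appendix C.2). Let $\alpha=1$ and $1/2\le p+q\le1$, and let $T$ exceed a constant depending only on $\theta,\varepsilon,p,q$. For all $\sigma>0$ and $\delta\in(0,1/2]$ with $\sigma_\delta\sqrt T\ge1$, some problem of variance at most $\sigma^2$ has
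$$\mathbb P\Big(\mathcal R_T\ge\tfrac14\sigma_\delta^{1/2}T^{-1/4}\Big)\ge\frac\delta{10}.$$

### 6.3 Boundaries of the Results

We have not optimized $C$, and we do not claim that it is smaller than the constant in (1). It depends on the dimensions and on $1/\varepsilon$, and our proof makes it exponential in a power of $1/\alpha$. We also do not claim that the powers of the logarithms in (4) are optimal. The results concern the average gradient norm, not its mean square, and they require finite variance.

## 7 Conclusion

NABLA does not need bounded stochastic gradients. When $p+q\ge1/2$, its preconditioners limit the displacement caused by any sample after the first. Its corrected stepsize limits how long that sample can slow the method. For $1/2\le p+q\le1$, these properties give polylogarithmic confidence under finite variance and a sharper expected rate. The tail bound fails if either property is removed.

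## References

- Bhatia, R. 1997. *Matrix Analysis*. Springer.
- Chezhegov, S., et al. 2025. Clipping improves Adam-Norm and AdaGrad-Norm when the noise is heavy-tailed. *ICML*.
- Cutkosky, A., and Mehta, H. 2021. High-probability bounds for non-convex stochastic optimization with heavy tails. *NeurIPS*.
- Défossez, A., Bottou, L., Bach, F., and Usunier, N. 2022. A simple convergence proof of Adam and Adagrad. *TMLR*.
- Eschenhagen, R., Cai, A., Lee, T.-H., and Shi, H.-J. M. 2026. Clarifying Shampoo. arXiv:2602.09314.
- Faw, M., et al. 2022. The power of adaptivity in SGD. *COLT*.
- Gupta, V., Koren, T., and Singer, Y. 2018. Shampoo: Preconditioned stochastic tensor optimization. *ICML*.
- Hübler, F., Fatkhullin, I., and He, N. 2025. From gradient clipping to normalization for heavy tailed SGD. *AISTATS*.
- Jin, R., Liang, Y., and Zou, S. 2026. Why Adam can beat SGD. arXiv:2603.03099.
- Li, H., Dong, Y., and Lin, Z. 2026. Convergence rate analysis of the AdamW-style Shampoo. arXiv:2601.07326.
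- Li, Y., and Yuan, G. 2026. NABLA: A noise-adaptive blockwise left–right preconditioning algorithm for stochastic optimization. arXiv:2611.32781.
- Nguyen, T. D., Nguyen, T. H., Ene, A., and Nguyen, H. L. 2023. Improved convergence in high probability of clipped gradient methods with heavy tailed noise. *NeurIPS*.
- Sarkar, A., Mandal, N., and Wells, M. T. 2026. Minimax optimality of Shampoo for nonstationary stochastic optimization. arXiv:2610.16923.
- Ward, R., Wu, X., and Bottou, L. 2020. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. *JMLR*.
- Yuan, G. 2026a. OptEMA. arXiv:2603.09923.
- Yuan, G. 2026b. OptMuon. arXiv:2606.08783.
- Zhang, J., et al. 2020. Why are adaptive methods good for attention models? *NeurIPS*.

# Appendix

Appendix A contains three general lemmas. Appendices B and C prove the results of Sections 5 and 6.

## A Supporting Lemmas

We use two classical facts.

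- The Löwner–Heinz inequality (Bhatia, 1997): if $\mathbf 0\prec\mathbf A\preceq\mathbf A'$ and $r\in[0,1]$, then $(\mathbf A')^{-r}\preceq\mathbf A^{-r}$.
- Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $x$ with probability at most $1/x$.

**Lemma 6** (Bilateral Operators). Let $s=p+q\in[1/2,1]$ and $\mathbf A,\mathbf A',\mathbf B,\mathbf B'\succeq\varepsilon\mathbf I$.

(a) If $\chi\ge1$, $\mathbf A\preceq\chi\mathbf A'$ and $\mathbf B\preceq\chi\mathbf B'$, then $\mathcal Q[\mathbf A',\mathbf B']\preceq\chi\mathcal Q[\mathbf A,\mathbf B]$.

(b) Let $\mathbf A,\mathbf B$ be block diagonal with block sizes $k_1,k_2$, and let $w>0$. If $\mathbf A\succeq w\mathcal P_{k_1}(\mathbf G\mathbf G^\top)$ and $\mathbf B\succeq w\mathcal P_{k_2}(\mathbf G^\top\mathbf G)$, then
$$\|\mathcal Q[\mathbf A,\mathbf B]\mathbf G\|^2\le\varepsilon^{1-2s}(m+n)/w.$$

(c) Let $\beta>0$ and $\zeta:=(\beta\varepsilon^{-1}\sum_j\|\mathbf G_j-\mathbf Z\|^2)^{1/2}$, where the sum is finite. Each of the matrices
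$$\mathbf A+\beta\sum_j\mathcal P_{k_1}(\mathbf G_j\mathbf G_j^\top),\qquad\mathbf A+\beta\sum_j\mathcal P_{k_1}(\mathbf Z\mathbf Z^\top)$$
is at most $(1+\zeta)^2$ times the other. The same holds for right factors.

*Proof.* (a) The operator $\mathcal Q[\mathbf A,\mathbf B]$ has matrix $\mathbf B^{-q}\otimes\mathbf A^{-p}$. Apply Löwner–Heinz to each factor and use $\chi^s\le\chi$.

(b) Since $\mathbf A^{-1}$ is block diagonal,
$$\|\mathbf A^{-1/2}\mathbf G\|^2=\operatorname{tr}\big(\mathbf A^{-1}\mathcal P_{k_1}(\mathbf G\mathbf G^\top)\big)\le m/w.$$
Likewise $\|\mathbf G\mathbf B^{-1/2}\|^2\le n/w$. For $x,y\ge\varepsilon$, the condition $2s\ge1$ gives
$$x^{-2p}y^{-2q}\le\min\{x,y\}^{-2s}\le\varepsilon^{1-2s}(x^{-1}+y^{-1}).$$
Write $\mathbf G$ in eigenbases of $\mathbf A$ and $\mathbf B$, and apply this inequality to each entry.

(c) Fix a unit vector $\mathbf x$. The map $\mathbf Y\mapsto(\mathbf x^\top\mathcal P_{k_1}(\mathbf Y\mathbf Y^\top)\mathbf x)^{1/2}$ is a seminorm bounded by $\|\mathbf Y\|$. By the triangle inequality, the square roots of the two quadratic forms at $\mathbf x$ differ by at most $\zeta\sqrt\varepsilon$. Each square root is at least $\sqrt\varepsilon$, so their ratio is at most $1+\zeta$. ∎

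**Lemma 7** (Exponential Moment). Suppose that $|J|\le b$ and $J\le y+r-z$, where $\mathbb Ey=0$ and $r,z\ge0$ are integrable. If $0<\lambda\le1/(4b)$ and $3\mathbb Er+4\lambda\mathbb Ey^2\le\mathbb Ez$, then $\mathbb Ee^{\lambda J}\le1$.

*Proof.* Increase $z$ so that $J=y+r-z$. Treating $|r-z|\le b$ and $|r-z|>b$ separately gives $J^2\le2y^2+2b(r+z)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb Ee^{\lambda J}\le1+\tfrac\lambda2\big(3\mathbb Er-\mathbb Ez+4\lambda\mathbb Ey^2\big)\le1.\qquad∎$$

**Lemma 8** (Lagged Sums). For $i\ge2$ and $d\ge0$, let $Y_{i,d}$ be $\mathcal F_{i+d}$-measurable with $\mathbb E_ie^{Y_{i,d}}\le1$. With probability at least $1-\delta/3$,
$$\sum_{i=2}^NY_{i,d}\le(d+1)\ln\frac{6(d+1)^3}\delta\qquad\text{for all }N\text{ and }d.$$

*Proof.* Fix $d$ and a residue class of $i$ modulo $d+1$. The exponentials of the partial sums over this class form a supermartingale for the filtration $(\mathcal F_{i+d})$, with $i$ running through the class. Apply Ville's inequality at level $6(d+1)^3/\delta$. The total failure probability is at most $\sum_d\delta/(6(d+1)^2)\le\delta/3$. ∎

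## B Proofs for Section 5

### B.1 Proof of Lemma 1

**Parts (a) and (b).** Convexity gives $\|\mathbf M_t\|^2\le\alpha\sum_{i\le t}a^{t-i}\|\mathbf G_i\|^2$. The recursion gives $\alpha^2\|\mathbf G_t\|^2\le2\|\mathbf M_t\|^2+2\|\mathbf M_{t-1}\|^2$. Summing these proves the comparison of $\mathbb M_t$ and $\mathbb G_t$. By (2), $\gamma_t$ is nonincreasing, is at most $1$, and satisfies
$$\max\Big\{\frac1t,\frac1{1+\mathbb M_t}\Big\}\le\gamma_t^2\le\frac1t+\frac1{1+\mathbb M_t}.\tag{6}$$
This completes (a). Part (b) is (6) at $t=i-1$, and it is trivial for $i=1$.

**Part (c).** Both damped factors lie between $\varepsilon\mathbf I$ and $(\varepsilon+v_t)\mathbf I$, and $(\varepsilon+v_t)^s\le1+\varepsilon+v_t$.

**Part (d).** For $i=t=1$, use Lemma 6(b) with $w=1$. Now let $i\ge2$ and fix any $\eta\in(0,1/2]$. If $\mathbb M_i\le2/\eta^2$, then $\|\mathbf G_i\|\le C/\eta$ by (a), so $\|\mathcal S_t\mathbf G_i\|\le C/\eta$.

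Otherwise (6) gives $\gamma_j^2\le1/j+\eta^2/2$ for all $j\ge i$. For these $j$ we have $\gamma_j^2\le5/8$, and $\gamma_j\le\eta$ once $j\ge2/\eta^2$. The weight of sample $i$ in $\mathbf L_t$ and $\mathbf R_t$ is therefore
$$w=\beta_i\prod_{j=i}^{t-1}(1-\gamma_j)\ge c(\eta)\,\beta_i(1-\eta)^{t-i}.$$
Lemma 6(b) and $\gamma_t^2\le\beta_i$ give $\|\mathcal S_t\mathbf G_i\|^2\le C(\eta)(1-\eta)^{-(t-i)}$. A bound of this form thus holds in both cases and for every $\eta$. Its infimum over $\eta$ is subexponential in $t-i$.

**Part (e).** For $t\ge2$, (3), (c) and (d) give
$$\|\mathbf X_{t+1}-\mathbf X_t\|\le C+Ca^{t-1}\|\mathbf G_1\|\le C(1+a^{t-2}\Xi).\qquad∎$$

### B.2 Proof of Lemma 2

Let $S:=\sum_{i\le t\le N}a^{t-i}\|\mathcal S_t\mathbf G_i\|^2$. By (3) and convexity, $\sum_{t\le N}\|\mathbf X_{t+1}-\mathbf X_t\|^2\le\theta^2\alpha S$. Smoothness and Cauchy–Schwarz then give
$$\sum_{i\le t\le N}a^{t-i}\|\nabla_t-\nabla_i\|^2\le L^2\sum_{d\ge0}a^dd^2\sum_{t\le N}\|\mathbf X_{t+1}-\mathbf X_t\|^2\le CS.$$
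Summing the smoothness inequality over $t$ yields
$$f(\mathbf X_{N+1})-f(\mathbf X_1)\le-\theta\alpha\sum_{i\le t\le N}a^{t-i}\langle\nabla_t,\mathcal S_t\mathbf G_i\rangle+CS.$$
Finally, replace $\nabla_t$ by $\nabla_i$ using $|\langle\nabla_t-\nabla_i,\mathcal S_t\mathbf G_i\rangle|\le\frac12\|\nabla_t-\nabla_i\|^2+\frac12\|\mathcal S_t\mathbf G_i\|^2$. ∎

### B.3 Proof of Lemma 3

Condition on $\mathcal F_{i-1}$ and work on the stated event. Write
$$d=t-i,\qquad\beta=\beta_i,\qquad D=\|\nabla_i\|^2_{\mathcal S_t},\qquad\bar B=\mathbb E_iB_{i,t}.$$
If $i$ is energy-driven, Lemma 1(b) gives
$$\min\{1,\beta^2(\mathbb G_t-\mathbb G_{i-1})\}\le CB_{i,t}.\tag{7}$$

**Step 1: the quadratic term.** We claim that
$$C_0\|\mathcal S_t\mathbf G_i\|^2\le\tfrac12D+r_1,\qquad r_1\ge0,\qquad\mathbb E_ir_1\le\kappa_d\bar B.\tag{8}$$
If $i$ is energy-driven, Lemma 1(c,d) gives $\|\mathcal S_t\mathbf G_i\|^2\le\kappa_d\min\{1,\beta^2\|\mathbf G_i\|^2\}$, and (7) applies. If $i$ is clock-driven, Lemma 1(b,c) gives
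$$\|\mathcal S_t\mathbf G_i\|^2\le2\|\mathcal S_t\nabla_i\|^2+2\|\mathcal S_t\mathbf E_i\|^2\le Ci^{-1/2}D+C\|\mathbf E_i\|^2/i.$$
This proves (8) once $i$ exceeds a constant. For the remaining $i$ we have $\bar B\ge i^{-2}\ge c$, and Lemma 1(d) suffices.

**Step 2: quantities controlled by $\bar B$.** Call $i$ *quiet* if it is energy-driven and $\|\nabla_i\|\le3\bar\sigma$. Put $\mathbf Z=\mathbf 0$ if $i$ is quiet and $\mathbf Z=\nabla_i$ otherwise. Define
$$\zeta:=\Big(\frac\beta\varepsilon\sum_{j=i}^t\|\mathbf G_j-\mathbf Z\|^2\Big)^{1/2},\qquad\hat\zeta:=\begin{cases}\min\{1,\zeta\}&\text{if }i\text{ is quiet},\\ \zeta&\text{otherwise.}\end{cases}$$
Since $i\ge i_0$, Lemma 1(e) gives $\|\nabla_j-\nabla_i\|\le Cd$ for $i\le j\le t$. Hence
$$\mathbb E_i\zeta^2\le C(d+1)^3\beta.\tag{9}$$

If $i$ is not quiet, then
$$\beta^2\sigma^2\le C\bar B.\tag{10}$$
For clock-driven $i$, this follows from $\beta^2\le4/i$. For energy-driven $i$ we have $\|\nabla_i\|>3\bar\sigma$, so Chebyshev's inequality gives $\mathbb P_i(\|\mathbf G_i\|\ge1)\ge3/4$. Then (7) gives $\beta^2\le C\bar B$.

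If $i$ is quiet, (7) gives $\beta\hat\zeta^2\le CB_{i,t}$. Cauchy–Schwarz and (7) also give
$$\beta^2(\mathbb E_i\|\mathbf G_i\|)^2\le\mathbb E_i\big[\beta^2\min\{1,\|\mathbf G_i\|^2\}\big]\;\mathbb E_i\max\{1,\|\mathbf G_i\|^2\}\le C\bar B.\tag{11}$$
Note that $\|\nabla_i\|\le\mathbb E_i\|\mathbf G_i\|$ and $\mathbb E_i\|\mathbf E_i\|\le2\mathbb E_i\|\mathbf G_i\|$. Whether or not $i$ is quiet, we conclude that
$$\beta\sigma^2\mathbb E_i\hat\zeta^2+\beta^2(\mathbb E_i\|\mathbf E_i\|)^2\le\kappa_d\bar B.\tag{12}$$

**Step 3: the noise term.** We find $y$ and $r_2\ge0$ with $-\langle\nabla_i,\mathcal S_t\mathbf E_i\rangle\le y+r_2$ and
$$\mathbb E_iy=0,\qquad\mathbb E_iy^2\le C\,\mathbb E_iD,\qquad\mathbb E_ir_2\le\tfrac1{24}\mathbb E_iD+\kappa_d\bar B.\tag{13}$$
Let $\rho:=\gamma_t/\beta\in(0,1]$. By (9), we can fix a constant $c_1\in(0,1/2]$ such that $(d+1)^3\beta\le c_1$ implies $\mathbb E_i\zeta^2\le1/4$.

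*Case 1: $(d+1)^3\beta>c_1$ or $\mathbb P_i(\rho<1/2)>1/4$.* Take $y=0$ and $r_2=|\langle\nabla_i,\mathcal S_t\mathbf E_i\rangle|$. Then $r_2\le C\sqrt{\beta D}\,\|\mathbf E_i\|$, so
$$\mathbb E_ir_2\le\tfrac1{24}\mathbb E_iD+C\beta\sigma^2.$$
If $\mathbb P_i(\rho<1/2)>1/4$, then $\bar B\ge\mathbb E_i(\beta-\gamma_t)\ge\beta/8$, and (13) follows. Otherwise $\beta\le\kappa_d\beta^2$. For non-quiet $i$, (13) then follows from (10). For quiet $i$, (11) gives directly
$$\mathbb E_ir_2\le C\beta\|\nabla_i\|\,\mathbb E_i\|\mathbf E_i\|\le\kappa_d\bar B.$$

*Case 2: neither condition holds.* Define the $\mathcal F_{i-1}$-measurable surrogates
$$\mathbf L^\circ=\tilde{\mathbf L}_{i-1}+(d+1)\beta\,\mathcal P_{k_1}(\mathbf Z\mathbf Z^\top),\qquad\mathbf R^\circ=\tilde{\mathbf R}_{i-1}+(d+1)\beta\,\mathcal P_{k_2}(\mathbf Z^\top\mathbf Z),$$
and let $\mathcal S^\circ=\beta\mathcal Q[\mathbf L^\circ,\mathbf R^\circ]$ and $D^\circ=\|\nabla_i\|^2_{\mathcal S^\circ}$.

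Put $\mu:=1-(d+1)\beta\ge1/2$. In $\mathbf L_t$, the matrix $\mathbf L_{i-1}$ has weight in $[\mu,1]$, and each sample $j\in[i,t]$ has weight in $[\rho\mu\beta,\beta]$. Thus
$$\rho\mu\hat{\mathbf L}\preceq\tilde{\mathbf L}_t\preceq\hat{\mathbf L},\qquad\hat{\mathbf L}:=\tilde{\mathbf L}_{i-1}+\beta\sum_{j=i}^t\mathcal P_{k_1}(\mathbf G_j\mathbf G_j^\top).$$
The same holds on the right. Lemma 6(a,c) and $\gamma_t=\rho\beta$ now give
$$\rho(1+\zeta)^{-2}\mathcal S^\circ\preceq\mathcal S_t\preceq\mu^{-1}(1+\zeta)^2\mathcal S^\circ.\tag{14}$$
If $i$ is quiet, then $\hat{\mathbf L}\succeq\mathbf L^\circ$ and likewise on the right, so the upper bound improves to $\mathcal S_t\preceq\mu^{-1}\mathcal S^\circ$.

The event $\{\zeta\le1,\ \rho\ge1/2\}$ has conditional probability at least $1/2$. By (14), $D^\circ\le16\,\mathbb E_iD$. Take
$$y=-\langle\nabla_i,\mathcal S^\circ\mathbf E_i\rangle,\qquad r_2=|\langle\nabla_i,(\mathcal S_t-\mathcal S^\circ)\mathbf E_i\rangle|.$$
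Then $\mathbb E_iy=0$ and $\mathbb E_iy^2\le C\beta\sigma^2D^\circ\le C\,\mathbb E_iD$. We also have
$$r_2\le C\sqrt{\beta D^\circ}\,\|\mathbf E_i\|\,\omega,\qquad\omega:=\hat\zeta+(1-\rho)+(d+1)\beta.$$
For $\zeta\le1$, this holds because (14) gives $-C\omega\mathcal S^\circ\preceq\mathcal S_t-\mathcal S^\circ\preceq C\omega\mathcal S^\circ$. For $\zeta>1$, use $r_2\le C\sqrt\beta\,(\sqrt D+\sqrt{D^\circ})\|\mathbf E_i\|$ together with $D\le8\hat\zeta^2D^\circ$.

Since $\beta(1-\rho)^2\le\gamma_{i-1}-\gamma_t$, Cauchy–Schwarz and (12) give
$$(\mathbb E_ir_2)^2\le CD^\circ\Big[\beta\sigma^2\mathbb E_i\hat\zeta^2+\sigma^2\bar B+(d+1)^2\beta^3(\mathbb E_i\|\mathbf E_i\|)^2\Big]\le\kappa_d\bar B\,\mathbb E_iD.$$
Young's inequality completes the proof of (13).

**Step 4: conclusion.** We have $\langle\nabla_i,\mathcal S_t\mathbf G_i\rangle=D+\langle\nabla_i,\mathcal S_t\mathbf E_i\rangle$. Steps 1 and 3 therefore give
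$$J_{i,t}\le y+r-z,\qquad r:=r_1+r_2,\qquad z:=\tfrac14D+K_dB_{i,t}.$$
By (8) and (13), we can choose a subexponential $K_d$ with $3\mathbb E_ir\le\frac18\mathbb E_iD+K_d\bar B$. Lemma 1(d), $\|\nabla_i\|\le\Gamma$ and $B_{i,t}\le C$ give $|J_{i,t}|\le b:=\kappa_d\Gamma$. Choose a subexponential $K'_d$ so large that $\lambda=1/(K_d'\Gamma)$ satisfies $\lambda\le1/(4b)$ and $4\lambda\mathbb E_iy^2\le\frac18\mathbb E_iD$. Lemma 7 applies. ∎

### B.4 Proof of Lemma 4

Let $\Gamma=C_1\sqrt F$, where $C_1\ge1$ is chosen at the end. The constants $C$ before that point do not depend on $C_1$. Apply Lemma 8 to
$$Y_{i,d}=\mathbf 1\{i\ge i_0,\ \|\nabla_i\|\le\Gamma\}\,J_{i,i+d}/(K'_d\Gamma).$$
By Markov's inequality, $\Sigma:=\sum_{t\le T}\|\mathbf E_t\|^2\le3\sigma^2T/\delta$ with probability at least $1-\delta/3$. We work on the intersection of these two events.

Suppose that $N\le T$ and $\|\nabla_i\|\le\Gamma$ for all $i\le N$. We bound the sum in Lemma 2 in three parts.

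- The terms with $i=1$ total at most $C(1+\Xi^2)$, by Lemma 1(c,d).
- The terms with $2\le i<i_0$ total at most $C\Gamma i_0\le C\Gamma(1+\Xi)$, by Lemma 1(d).
- For $i\ge i_0$, we express $U_{i,t}$ through $J_{i,t}$. At lag $d$, the terms $J_{i,i+d}$ sum to at most $\kappa_d\Gamma\ell$.

For the charges, $\min\{1,x\}\le2\ln(1+x)$ and telescoping give
$$\sum_{i=2}^{N-d}B_{i,i+d}\le(d+1)\big(2\ln(1+\mathbb G_N)+1\big)+\sigma^2\ln T+1.$$
Here $\sigma^2\ln T\le\bar\sigma^2\Lambda+1$, because $x\ln(1/x)\le1$.

We keep the negative terms $-\frac14\min\{1,\|\nabla_i\|^2_{\mathcal S_t}\}$ only at lag zero. By Lemma 1(c), $\min\{1,\|\nabla_i\|_{\mathcal S_i}^2\}\ge c\gamma_i\|\nabla_i\|^2/(1+u_i)$. The indices below $i_0$ contribute at most $i_0$ to $H_N$. Summing over lags with weights $a^d$ gives
$$f(\mathbf X_{N+1})-f_*+H_N\le C\big(F+\Gamma\sqrt F+\ln(1+\mathbb G_N)\big).\tag{15}$$

We now bound the logarithm. By Lemma 1(a),
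$$\mathbb G_N\le2A_N/\gamma_N+2\Sigma\le2A_N\sqrt{1+\mathbb G_N}+2\Sigma,$$
and therefore
$$\sqrt{1+\mathbb G_N}\le2A_N+\sqrt{1+2\Sigma}.\tag{16}$$
For $i\le N$ we have $v_i\le\max_{j\le i}\|\mathbf G_j\|^2\le2\Gamma^2+2\Sigma$. Hence $A_N\le C(\Gamma^2+\Sigma)H_N$, and
$$\ln(1+\mathbb G_N)\le C\big(\Lambda+\ell+\ln\Gamma+\ln(1+H_N)\big).\tag{17}$$
Insert (17) into (15) and use $C\ln(1+H_N)\le H_N/2+C'$. For a constant $C_2$ independent of $C_1$, we obtain
$$f(\mathbf X_{N+1})-f_*+H_N\le C_2(1+C_1)F.$$

Choose $C_1$ with $C_1^2\ge2LC_2(1+C_1)$ and $C_1^2\ge2L\Delta$. Then $\|\nabla_1\|\le\Gamma$, and the last display gives $\|\nabla_{N+1}\|\le\Gamma$. Induction on $N$ proves (a).

The first bound in (b) follows from (17) and (a). For the second, use $1/\gamma_T\le\sqrt T$ if $\sigma_\delta=1$. If $\sigma_\delta<1$, use $1/\gamma_T\le\sqrt{1+\mathbb G_T}$ and (16). ∎

### B.5 Proof of Lemma 5

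Let $V_0=\sqrt{\tau+F^2}$ and $V=C_3V_0$, with $C_3\ge1$ to be chosen. Both are $\mathcal F_1$-measurable. Since $\sigma\le\bar\sigma\sigma_\delta$, we have
$$\sigma^2\sqrt T\le C\tau,\qquad\Lambda^2\le C\sqrt\tau.\tag{18}$$

**Step 1: a logarithmic potential.** The function $\phi(x)=V\ln(1+x/V)$ is increasing, concave and subadditive on $[0,\infty)$. It satisfies $\phi(x)\le x$ and $x\phi'(x)\ge\frac12\min\{x,V\}$. As $v_t=(1-\gamma_{t-1})v_{t-1}+\beta_t\|\mathbf G_t\|^2$, we get
$$\phi\big((1-\gamma_t)v_t\big)+\tfrac12\gamma_t\min\{v_t,V\}\le\phi(v_t)\le\phi\big((1-\gamma_{t-1})v_{t-1}\big)+\phi(\beta_t\|\mathbf G_t\|^2).$$
Summing over $t$ gives
$$W:=\sum_{t\le T}\gamma_t\min\{u_t,V\}\le A_T+2\sum_{t\le T}\phi(\beta_t\|\mathbf G_t\|^2).\tag{19}$$

**Step 2: clock-driven indices.** For these, Lemma 1(b) gives
$$\phi(\beta_t\|\mathbf G_t\|^2)\le4\gamma_t\|\nabla_t\|^2+\phi(4\|\mathbf E_t\|^2/\sqrt t).$$
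For every $t\ge2$, Assumption 2 gives
$$\mathbb E_t\exp\big(\phi(4\|\mathbf E_t\|^2/\sqrt t)/V\big)\le1+\frac{4\sigma^2}{V\sqrt t}.$$
Iterate this bound and apply Markov's inequality conditionally on $\mathcal F_1$. With probability at least $1-\delta/3$,
$$\sum_{t=2}^T\phi(4\|\mathbf E_t\|^2/\sqrt t)\le8\sigma^2\sqrt T+V\ln(3/\delta)\le CVV_0.$$
From now on we work on this event and on that of Lemma 4.

**Step 3: energy-driven indices.** First consider those with $\|\mathbf G_t\|^2\le1+\mathbb G_{t-1}$. By Lemma 1(b), they satisfy
$$\beta_t\|\mathbf G_t\|^2\le C\big(\sqrt{1+\mathbb G_t}-\sqrt{1+\mathbb G_{t-1}}\big),\qquad\sqrt{1+\mathbb G_t}\le C/\beta_t\le C/\gamma_T.$$
Telescoping up to the last such index bounds their contribution to (19) by $C/\gamma_T\le C(A_T+\tau)$.

Each remaining index at least doubles $1+\mathbb G_t$, so there are at most $\log_2(1+\mathbb G_T)$ of them. Each has $\phi(\beta_t\|\mathbf G_t\|^2)\le V\ln(1+\mathbb G_T)$. By Lemma 4(b) and (18), they contribute at most $CV(\Lambda^2+F)\le CVV_0$. Altogether,
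$$W\le C(A_T+VV_0).\tag{20}$$

**Step 4: closing the inequalities.** Let $Y:=\sum_{t\le T:\,u_t>1}\gamma_t\|\nabla_t\|$. Use Cauchy–Schwarz where $1<u_t\le V$, and Lemma 4(a) where $u_t>V$. This gives
$$Y\le\sqrt{2H_TW}+C\sqrt F\,W/V\le C\sqrt F\,(\sqrt W+W/V).$$
Consequently,
$$A_T\le2H_T+C\sqrt F\,Y\le CF(1+\sqrt W+W/V).$$
By (20), $W\le C_4(F\sqrt W+FW/V+VV_0)$, with $C_4\ge1$ independent of $C_3$. Take $C_3=2C_4$, so that $C_4F/V\le1/2$. Solving for $W$ gives $W\le CV_0^2$. Hence
$$Y\le C\sqrt F\,V_0,\qquad A_T\le CV_0^2,\qquad1/\gamma_T\le CV_0^2.$$
Finally, split the indices according to whether $u_t\le1$. Using $1/\gamma_T\le\sqrt T$ in the second term,
$$\sum_{t\le T}\|\nabla_t\|\le\sqrt{2TH_T/\gamma_T}+Y/\gamma_T\le C\sqrt{TF}\,V_0.\qquad∎$$

### B.6 Proof of Theorem 1

By Lemmas 4 and 5, with probability at least $1-\delta$,
$$\mathcal R_T\le C\min\Big\{\sqrt F,\ F^{3/2}T^{-1/2}+\sqrt{\sigma_\delta F}\,T^{-1/4}\Big\}.\tag{21}$$

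Suppose first that $\Xi^2\le\Lambda+\ell^2$. Then $F\le2(\Lambda+\ell^2)$, and (18) gives $\Lambda^{3/2}T^{-1/2}\le C(T^{-1/2}+\sigma_\delta^{1/2}T^{-1/4})$. This proves (4) in this case.

Otherwise $\Xi\ge1$ and $F\le2\Xi^2$. The minimum of two numbers is at most their geometric mean, so
$$\mathcal R_T\le C\min\{\Xi,\ \Xi^3T^{-1/2}\}+C\Xi T^{-1/4}\le C\Xi^2T^{-1/4}.$$
This again gives (4).

Write the right side of (4) as $\Psi(\delta)+C\Xi^2T^{-1/4}$, where $\Psi$ is deterministic. For every $\delta$, the $(1-\delta)$-quantile of $(\mathcal R_T-C\Xi^2T^{-1/4})_+$ is at most $\Psi(\delta)$. Integrating the quantiles gives
$$\mathbb E\,\mathcal R_T\le\int_0^1\Psi(\delta)\,d\delta+C\sigma^2T^{-1/4}.$$
Now (5) follows from $\sigma_\delta^{1/2}\le\sigma^{1/2}\delta^{-1/4}$ and $\sigma^2\le C\sigma^{1/2}$.

For the last claim, the proof of (21) used the law of $\mathbf G_1$ only in the bound on $\Sigma$. If $\mathbf G_1=\mathbf 0$, then $\|\mathbf E_1\|^2=\|\nabla_1\|^2\le2L\Delta$. This adds a constant to that bound, which affects neither (17) nor Lemma 4(b). It also gives $F\le C(\Lambda+\ell^2)$, so the argument of the first case applies. ∎

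## C Proofs for Section 6

In one dimension the update is $x_{t+1}=x_t-\theta\gamma_t(v_t+\varepsilon)^{-s}M_t$, where $s=p+q$. Put $b:=\theta\varepsilon^{-s}$.

### C.1 Proof of Theorem 2

Let $f'(x)=\max\{-1,\min\{1,x\}\}$ and $x_1=-2-b$. Take $f(x;\xi)=f(x)+\xi\psi(x)$, where $\psi$ is smooth and $|\psi'|\le1$. Let $\xi$ equal each of $\pm K$ with probability $1/(2K^2)$, and $0$ otherwise. The variance is at most $1$.

Assume $K\ge4$ and $K^2\ge2T$, and fix $j\in\{1,2\}$. With probability at least $1/(4K^2)$, we have $\xi_j=K$ while all other samples up to time $T$ vanish. Below we arrange that $\psi'(x_j)=1$. On this event all $G_t$ and $M_t$ are at least $-1$, so
$$x_{t+1}\le x_t+b\gamma_t,\qquad x_2\le-2.\tag{22}$$
It suffices to choose $K$ polynomial in $T$ so that $x_t\le-1$ for all $t\le T$.

In parts (a) and (b), take $\psi'(x_1)=0$. Then $G_1=-1$ is exact and $x_2>x_1$ is deterministic. Take $\psi'(x_2)=1$ and $j=2$. On the event above, $G_2=K-1$ and $M_2\ge\alpha K/2$.

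**Part (a).** Since $\gamma_2\ge2^{-1/2}$ and $v_2\le K^2$, we have $x_3\le x_2-cK^{1-2s}$. Choose $K=CT^{1/(1-2s)}$, so that this displacement exceeds $bT$. By (22), the iterates stay at or below $-2$ up to time $T$.

**Part (b).** Step $2$ moves to the left. For either replacement rule, $\gamma_t\le2/(\alpha K)$ for all $t\ge3$. With $K=CT$, (22) bounds the total later motion to the right by $1$.

**Part (c).** Take $\psi'\equiv1$ and $j=1$. Then $G_1=K-1$, $x_2<x_1$ and $G_2=-1$. Since $\beta_2=1$, we have $v_2=1$, whereas $M_2=\alpha(1-\alpha)(K-1)-\alpha$. Thus $x_3\le x_2-cK$ for large $K$. Choose $K=CT$ and apply (22). ∎

### C.2 Proof of Theorem 3

Let
$$K=\sigma_\delta\sqrt T\in[1,\sqrt T],\qquad g=\sqrt{K/T}=\sigma_\delta^{1/2}T^{-1/4},\qquad R=\max\{1,6b\}/g.$$
Start at $x_1=0$. Let $f$ be even, with
$$f'(x)=-\min\{x,\ g,\ (R+g-x)_+\}\qquad(x\ge0).$$
This function is $1$-smooth, its gap is at most $g(R+g)\le2+6b$, and $|f'|=g$ on $[g,R]$. Add independent noise equal to each of $\pm K$ with probability $\delta/(2T)$, and to $0$ otherwise. Its variance is $\sigma_\delta^2\delta\le\sigma^2$.

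Consider the event that exactly one of the first $T$ samples is nonzero, at a time $j\in[T/4,T/2]$. For large $T$, its probability is at least $\lfloor T/4\rfloor(\delta/T)(1-\delta)\ge\delta/10$. By symmetry, suppose that this sample is $-K$.

The iterate stays at $0$ through time $j$. By (6), $T^{-1/2}\le\gamma_t\le3/K$ for $j\le t\le T$. Since $v_j\le K^2\le T$, it follows that
$$cT^{-3/2}\le x_{j+1}\le3b.$$
Afterwards the iterates are nondecreasing, with increments at most $3bg/K$. Hence $x_t\le3b+3b/g\le R$ for all $t\le T$.

For $j\le t\le T$ we also have $v_t\le1+K^2(1-T^{-1/2})^{t-j}$. This is at most $2$ once $t\ge j+\sqrt T\ln T$. From then on, $x_{t+1}\ge(1+cT^{-1/2})x_t$ as long as $x_t\le g$. The iterate therefore reaches $g$ by time $j+C\sqrt T\ln T$, which is at most $3T/4$ for large $T$. Thus $x_t\in[g,R]$ for $3T/4\le t\le T$, and $\mathcal R_T\ge g/4$. ∎
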